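\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Roman{theorem}}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\title{Tails and Preferred Eigenvectors of the\\
Anderson Matrix Model in Three Dimensions}
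\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian white noise potential in a periodic three dimensional box,
restricted to a spherical shell of momenta of small relative width $r$, is an
$N$ by $N$ random matrix with geometrical constraints. Magnen, Poirot and
Rivasseau introduced such matrices and asked for their scaling laws and their
tail. For a sharp shell and a box of side $r^{-1-o(1)}$ we determine the upper
tail of the largest eigenvalue on all scales, to leading exponential order. The
fluctuations are Gaussian, of size $N^{-1/2}$. The Gaussian tail stops abruptly
at a probability $e^{-c/r}$, and is followed by a large deviation law whose rate
does not vanish at the edge of the spectrum. When the side of the box is much
larger than $1/r$, and at most a power of $1/r$, the rate is explicit and the
kinetic energy can be included: the spectrum reaches an energy $E$ above the
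band with probability $\exp(-(1+o(1))/rg(E)^2)$, where $g$ solves the rainbow
equation. On this event the top eigenvector has a macroscopic spherical wave
component, and the eigenvalues above the band come in multiplets of sizes
$1,3,5,\dots$ at explicit positions. The constant in the rate comes from
Foschi's sharp form of the Stein--Tomas restriction theorem.
\end{abstract}

\section{Introduction and a Caveat}

A weak random potential couples efficiently only those plane waves which have
nearly the same energy. For this reason Magnen, Poirot and Rivasseau [MPR]
proposed to build the analysis of the Anderson model on a random matrix: the
potential, restricted to a shell of momenta of width $r$ and to a cube of side
about $1/r$. In three dimensions this matrix has $N\asymp r^{-2}$ rows but only
about $N^{3/2}$ independent entries. Their main estimate says that its norm, in
natural units, exceeds a large constant $A$ with probability at most
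$A^{-N^{3/16}}$. They observed that such an ensemble has preferred
eigenvectors, and they left its scaling laws and its true tail as open
questions.

This paper answers these questions for the largest eigenvalue $E_1$. Normalize
the matrix so that its spectrum fills $[-2,2]$, and let $m$ be the median of
$E_1$. For a cube of side $r^{-1-o(1)}$ we prove that
\[
-\log\Prob\{E_1\ge E\}\sim\tfrac12\min\{N(E-m)^2,\ \ell\,\theta(E)^2\},
\qquad \theta(E)=\tfrac12\Big(E+\sqrt{E^2-4}\Big),
\]
as soon as $E-m\gg N^{-1/2}$ (with $\theta=1$ below $2$). The number $\ell$ is
of order $1/r$, hence of order $N^{1/2}$ in the single cube of [MPR]. Since
$\theta(2)=1$, the tail has a plateau. In that cube, moving an eigenvalue out of
the band by a little more than $N^{-1/4}$ costs almost as much as moving it out
by a small fixed amount. For cubes much larger than $1/r$, and of polynomial
size, we show that $\ell\sim2/r$, we include the kinetic energy, and we identify
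the preferred eigenvectors as spherical waves.

The caveat concerns the model. We treat a Gaussian potential, a periodic box and
a sharp momentum cutoff. This is the matrix of [MPR, \S4.1] built on differences
of momenta, with exact momentum conservation. We do not compute the rate for
smooth cutoffs, or for the variant built on sums of momenta which was simulated
in [MPR]. Nothing is claimed about infinite volume.

\section{The Anderson Matrix Model}

The two dimensional matrix is close to a Wigner matrix and was studied by Poirot
[Po]. Bounds on random potentials restricted to thin shells later became a
standard tool at weak disorder, in the work of Schlag, Shubin and Wolff [SSW],
of Bourgain [Bo], who used metric entropy, and of Black, Drogin and Hern\'andez
[BDH]. Recent preprints go much further on extended states and bulk statistics
[O], [U]. Their subject is the behavior of typical potentials.

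For the matrix considered here, the best earlier information we know of comes
from the general theory of Bandeira, Boedihardjo and van Handel [BBH]. After
removal of the slowest modes it gives the semicircle law and $E_1\to2$, and we
do not claim these facts as new. Together with Gaussian concentration and
Sogge's $L^4$ bound for spectral clusters [So], it gives the one-sided estimate
$\exp(-\ell(E-2-o(1))^2/2)$ with $\ell\asymp1/r$. This improves on [MPR], but
the exponent is not the true one at any fixed $E>2$, and it misses the plateau.

Exact rates for the largest eigenvalue are known for the Gaussian orthogonal
ensemble [BDG], and by the method of spherical integrals for many other mean
field models [GH], [DGH], [GHR]. There the speed is $N$. The closest analog of
our rate is due to Augeri [A1], who found a power of $\theta(E)$, at a speed
smaller than $N$, for Wigner matrices with tails heavier than Gaussian. In her
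case the outlier is created by a few large entries. In ours the entries are
Gaussian, and the cheap deformation exists because waves on a sphere can be
focused. In physics this is an optimal fluctuation in the sense of [HL], [ZL].
Related heuristic computations near a degenerate energy surface are in [GR],
[SA].

Several ideas in the proofs are borrowed. The reduction of a large deviation
problem to deterministic shifts by isoperimetry goes back to Borell and Ledoux
(see [L1], [A2]), and the creation of an outlier by such a shift is the
transition of [BBP]. Near the edge we use spherical integrals, a convexity
argument of Talagrand for spin glasses [Ta], and Ehrhard's inequality in the
manner of [PV]. Two steps are particular to this paper. The first is an entropy
bound for focused waves, which makes the outlier formula hold for all shifts at
once. The second is a bound on the spherical integral on the event that no
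focused wave is bound, which carries the plateau down to the Gaussian regime.

\section{Notations and Results}

\subsection{Definitions}

We rescale the box to $\TT=(\RR/2\pi\ZZ)^3$, with Haar measure of mass one. We
write $\|f\|_q$ for the $L^q$ norm, $\|f\|$ for the $L^2$ norm, and $\|A\|$ for
the operator norm of a matrix. The band is
\[
S=\{p\in\ZZ^3:\ R\le|p|\le R+w\},\qquad N=\#S,\qquad r=w/R .
\]
In the original units this is the shell $1\le|p|\le1+r$ in a box of side
$L=2\pi w/r$. All limits are taken as $R\to\infty$, and we assume throughout
that
\begin{equation}\label{standing}
4\le w\le R^{1-a}\qquad\hbox{for some fixed } a>0 .
\end{equation}
The single cube of [MPR] is the case of bounded $w$. Constants $c,C>0$ may
depend on fixed parameters, but not on $R$ or $w$.

Let $\cE$ be the $N$ dimensional space of real trigonometric polynomials with
frequencies in $S$, and let $P$ be the orthogonal projection on $\cE$. For a
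real potential $v$ put $T_v=N^{-1/2}PvP$. The random matrix is
\[
H=T_V,\qquad H(p,q)=N^{-1/2}\,\hat V(p-q),\qquad p,q\in S,
\]
where $V$ is real white noise on $\TT$. Only the modes $|k|\le4R$ matter, so we
regard $V$ as a finite dimensional standard Gaussian vector. One has
$\EE H^2=1$. The largest eigenvalue of a matrix $X$ is denoted by $E_1(X)$.

The spherical wave centered at $x$ is the unit vector
$e_x(y)=N^{-1/2}\sum_{p\in S}e^{ip\cdot(y-x)}$. Thus
$\psi(x)=\sqrt N\la e_x,\psi\ra$ for $\psi\in\cE$. We set
\begin{equation}\label{ell}
\kappa=\max_{\psi\in\cE,\ \|\psi\|=1}\|\psi\|_4^2,\qquad \ell=N/\kappa^2,
\qquad\hbox{so that}\quad \|T_v\|\le\ell^{-1/2}\|v\| .
\end{equation}

A {\it kinetic energy} is a real even Fourier multiplier $D$ on $\cE$ such that
$\max_p|D(p)-d(t_p)|\to0$, where $t_p=(|p|-R)/w$ and $d$ is a fixed Lipschitz
function on $[0,1]$. Its rainbow equation is
\begin{equation}\label{rainbow}
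g(z)=\int_0^1\frac{dt}{z-g(z)-d(t)} .
\end{equation}
We recall the following facts [Pa], [Bi]. For $\Im z>0$ there is exactly one
solution with $\Im g\le0$. It has the form $\int(z-x)^{-1}d\nu(x)$, where $\nu$
is a probability measure whose support ends at
\begin{equation}\label{edge}
E_+=\min_{u>\max d}\Big(u+\int_0^1\frac{dt}{u-d(t)}\Big).
\end{equation}
On $(E_+,\infty)$ the function $g$ is positive, bounded and strictly decreasing,
and $E-g(E)>\max d$. If $d=0$, then $\nu$ is the semicircle law, $E_+=2$ and
$g(E)=1/\theta(E)$.

\subsection{Expected Results}

Here is the heuristic picture. The zero mode of $V$ adds $N^{-1/2}\hat V(0)$ to
every eigenvalue. Shifting the whole spectrum by $t$ therefore has a probability
of about $\exp(-Nt^2/2)$.

One can instead add to a typical potential a multiple of $\psi^2$, where $\psi$
realizes the maximum in (\ref{ell}). With probability about
$\exp(-\ell\theta^2/2)$ this perturbs $H$ by an operator of norm $\theta$ and of
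small effective rank. It produces an eigenvalue at $\theta+1/\theta$ if
$\theta>1$, and no outlier if $\theta<1$. This second mechanism has a threshold
cost $\ell/2$, but beyond the threshold it is much cheaper than the first. The
work is to show that nothing else does better.

\subsection{The Results}

\begin{theorem}\label{thI}
Assume (\ref{standing}) and $w=R^{o(1)}$. Let $m$ be the median of $E_1(H)$.

(a) One has $m=2+O(R^{-0.52})$, and $\sqrt N\,(E_1(H)-m)$ converges in law to a
standard Gaussian variable.

(b) For every choice of $E=E(R)$ such that $\sqrt N(E-m)\to+\infty$,
\begin{equation}\label{main}
-\log\Prob\{E_1(H)\ge E\}=\big(\tfrac12+o(1)\big)
\min\{N(E-m)^2,\ \ell\,\theta(E)^2\},
\end{equation}
where $\theta(E)=1$ for $E\le2$.

(c) One has $\ell\asymp1/r$. If $w\to\infty$, then $\ell\sim2/r$.
\end{theorem}

\begin{theorem}\label{thII}
Assume (\ref{standing}) and $w\to\infty$, and let $D$ be a kinetic energy. Then
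$E_1(D+H)\to E_+$ in probability, and for every fixed $E>E_+$
\[
\lim\ r\log\Prob\{E_1(D+H)\ge E\}=-\frac1{g(E)^2}.
\]
\end{theorem}

The lower edge is treated by changing $D$ into $-D$. Theorem \ref{thII} applies
to the thin band Anderson Hamiltonian $P(p^2+\lambda V)P$ in the box of side
$L$, with $V$ a unit white noise and $\lambda^2/r$ equal to any fixed positive
number. This Hamiltonian equals $1+\gamma(D+H)$ with $d$ linear and
$\gamma^2=\lambda^2N/L^3\sim\lambda^2r/2\pi^2$. In terms of the rainbow
self-energy $\Sigma=\gamma g(E)$, the probability that its spectrum reaches
$1+\gamma E$ is
\[
\exp\Big(-(1+o(1))\frac{\lambda^2}{2\pi^2\Sigma^2}\Big).
\]

\begin{theorem}\label{thIII}
Under the assumptions of Theorem \ref{thII}, fix $E>E_+$ and condition on the
event $E_1(D+H)\ge E$. The following holds in conditional probability.

(a) $E_1(D+H)\to E$. There is a random point $x$ such that the corresponding
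unit eigenvector $\psi$, with a suitable sign, satisfies
\[
N^{-1/2}\|\psi-\alpha e_x\|_\infty\to0,\qquad \alpha=g(E)/\sqrt{|g'(E)|}.
\]
In particular $\la e_x,\psi\ra\to\alpha$.

(b) Let $E'>E_+$ be such that $g(E')/g(E)$ is not an odd integer, and let $n$ be
the number of positive odd integers below $g(E')/g(E)$. Then the number of
eigenvalues of $D+H$ above $E'$ converges to $n^2$.
\end{theorem}

For $D=0$ and $\theta=\theta(E)$, the spherical wave carries the fraction
$1-\theta^{-2}$ of the mass of $\psi$. For each odd $j<\theta$ there are exactly
$j$ eigenvalues near $\theta/j+j/\theta$. For instance, forcing one eigenvalue
beyond $10/3$ pulls three more out of the band.

\subsection{Next Steps}

For bounded $w$ we do not compute $\ell$ beyond its order of magnitude, because
waves which wind around the torus then compete in (\ref{ell}). The Gaussian law
in Theorem \ref{thI} is that of the zero mode. We prove that the remaining
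fluctuations are smaller by a power of $R$, but we do not find their law. The
exponent $0.52$ is not optimized; we only need it to exceed $1/2$.

\section{Phase Space Analysis}

We use Gaussian concentration of Lipschitz functions, and the following forms of
isoperimetry [L2]. For any event $\Omega$ in the space of potentials,
\begin{equation}\label{iso}
\Prob(\Omega)\,\Prob\{\dist(V,\Omega)\ge t\}\le e^{-t^2/4},\qquad
\Prob\{\dist(V,\Omega)\ge t\}\le e^{-t^2/2}\ \hbox{ if }\Prob(\Omega)\ge\tfrac12 .
\end{equation}
We also use the noncommutative Khintchine inequality [Tr, Theorem 4.1.1]: for
$n_1\times n_2$ matrices $A_i$ and independent standard Gaussians $\xi_i$,
\begin{equation}\label{nck}
\EE\Big\|\sum\xi_iA_i\Big\|\le\sqrt{2\log(n_1+n_2)}\,
\max\Big\{\Big\|\sum A_iA_i^*\Big\|,\Big\|\sum A_i^*A_i\Big\|\Big\}^{1/2}.
\end{equation}

\subsection{Counting Momenta}

The unit cubes centered on $S$ cover the shell $R+1\le|\xi|\le R+w-1$, and they
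lie in the shell $R-1\le|\xi|\le R+w+1$. Hence $N\asymp R^2w$ and
\begin{equation}\label{cap}
\#\{q\in S:|q-p|\le K\}\le CK^2w\qquad(p\in S,\ K\ge1).
\end{equation}
If $w\to\infty$, then $N\sim4\pi R^2w$, and the pairs $(p/|p|,t_p)$ become
equidistributed in $S^2\times[0,1]$.

Let $n(k)=\#(S\cap(S+k))$. A Euclidean shell meets its translate by $k$ in a set
of volume $2\pi|k|^{-1}\iint st\,ds\,dt$, where $s,t$ run over the radii of the
shell subject to $|s-t|\le|k|\le s+t$. Therefore
\begin{equation}\label{nk}
\begin{aligned}
n(k)&\le2\pi(R+w/2)^2(w+2)^2/|k|&&(k\ne0),\\
n(k)&\ge2\pi(R+w/2)^2(w-2)^2/|k|&&(w\le|k|\le2R).
\end{aligned}
\end{equation}
The function $N-n(k)=\#(S\setminus(S+k))$ is subadditive in $k$. By (\ref{nk}),
$n(jk)\le N/2$ for $k\neq0$ and some integer $j\le Cw$. It follows that
\begin{equation}\label{gap}
n(k)\le(1-c_0/w)N\qquad(k\ne0)
\end{equation}
for a constant $c_0>0$.

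\subsection{The Best Way to Focus a Wave}

For a positive even multiplier $M$ on $S$ let
\[
\kappa(M)=\max\{\|\psi\|_4^2:\ \psi\in\cE,\ \la\psi,M^{-1}\psi\ra=1\}
=\max\{\la f,MPf\ra:\ \|f\|_{4/3}=1\}.
\]
The two expressions agree by duality, and $\kappa(1)=\kappa$.

\begin{lemma}\label{best}
(a) $\kappa^2\asymp Rw^2$.

(b) Let $w\to\infty$ and $M(p)=\mu(t_p)$, where $\mu$ is a fixed positive
continuous function on $[0,1]$ with integral $\bar\mu$. Then
$\kappa(M)\sim\bar\mu\,w\sqrt{2\pi R}$ and
$\|Me_x-\bar\mu e_x\|_4=o(\kappa^{1/2})$.

(c) In the setting of (b), suppose that $\la\psi,M^{-1}\psi\ra\to1$ and
$\|\psi\|_4^2\sim\kappa(M)$. Then
$\|\psi\mp\bar\mu^{-1/2}Me_x\|\to0$ for suitable points $x$ and signs.
\end{lemma}

This contains Theorem \ref{thI}(c), since
$4\pi R^2w/(2\pi Rw^2)=2/r$. Part (a) is a case of Sogge's estimate.

\begin{pf}
Write $\tilde f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ for the Euclidean Fourier
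transform, and $\sigma$ for surface measure. Foschi [F, Theorem 1.1] proved the
sharp inequality
$\|\widetilde{u\sigma}\|_{L^4(\RR^3)}\le2\pi\|u\|_{L^2(S^2)}$. By [F] and
[CS, Theorems 1.2, 1.3], every normalized extremizing sequence, after
multiplication by suitable characters, has a subsequence which converges in
$L^2(S^2)$ to a constant. By duality and scaling,
\begin{equation}\label{restr}
\int_{|\xi|=\rho}|\tilde f|^2d\sigma\le(2\pi)^2\rho^{1/2}\|f\|^2_{L^{4/3}(\RR^3)} .
\end{equation}

{\it Upper bounds.} Fix a radial Schwartz function $\chi\ge0$ of integral one,
with $\tilde\chi$ supported in the unit ball. Given $\eta\in[w^{-1/2},1]$ and a
continuous compactly supported $\mu_1\ge0$ on $\RR$, let $M_1$ be the
convolution of $\mu_1((|\xi|-R)/w)$ with $\eta^3\chi(\eta\xi)$. It is radial and
nonnegative. Let $f$ be supported in $[-\pi+\eta,\pi-\eta]^3$, so that it can be
viewed both on $\TT$ and on $\RR^3$. The Fourier transform of $M_1|\tilde f|^2$
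is supported in $(-2\pi,2\pi)^3$. Poisson summation and (\ref{restr}) give
\begin{equation}\label{transfer}
\sum_{p\in\ZZ^3}M_1(p)|\hat f(p)|^2
=(2\pi)^{-6}\int M_1|\tilde f|^2d\xi
\le\sqrt{2\pi}\,\|f\|_{4/3}^2\int_0^\infty M_1(\rho)\rho^{1/2}d\rho .
\end{equation}
The last integral is $(1+o(1))wR^{1/2}\int\mu_1$, and all but a fraction $o(1)$
of it comes from $\rho=R(1+o(1))$.

For (a), cut an arbitrary $f$ into eight pieces carried by cubes of side $\pi$.
Take $\eta=1$ and let $\mu_1$ equal a large constant on $[-1,2]$, so that
$M_1\ge1$ on $S$. This gives $\kappa\le CwR^{1/2}$.

For (b), take $\eta=w^{-1/2}$, and $\mu_1>\mu$ on $[0,1]$ with
$\int\mu_1\le\bar\mu+\epsilon$. Since $1/\eta=o(w)$, we have $M_1\ge M$ on $S$
for large $R$. By averaging, any $f$ with $\|f\|_{4/3}=1$ has a translate whose
part outside $[-\pi+\eta,\pi-\eta]^3$ has norm $O(\eta^{3/4})$. We drop this
part, apply (\ref{transfer}), and let $\epsilon\to0$ slowly. This gives
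$\kappa(M)\le(1+o(1))\bar\mu w\sqrt{2\pi R}$.

{\it Lower bounds.} One has $e_0\ge\sqrt N/2$ on the ball $|x|\le1/2R$, so
$\kappa^2\ge cN^2/R^3$. This completes (a). For (b), define
$u_R(y)=N^{-1/2}(Me_0)(y/R)$ on $[-\pi R,\pi R]^3$, and zero elsewhere. By
equidistribution, $u_R(y)\to\bar\mu\sin|y|/|y|$ and
$\la e_0,Me_0\ra\to\bar\mu$. Moreover
\[
\kappa(M)^2\la e_0,Me_0\ra^2\ge\|Me_0\|_4^4
=(1+o(1))\frac{2Rw^2}{\pi}\int u_R^4\,dy,
\qquad \int_{\RR^3}\frac{\sin^4|y|}{|y|^4}dy=\pi^2 .
\]
Fatou's lemma gives the matching lower bound on $\kappa(M)$. The upper bound
then forces the $L^4$ norms of $u_R$ to converge to that of the pointwise limit,
so $u_R$ converges in $L^4(\RR^3)$. Comparing with the case $\mu=1$ gives the
second statement of (b). We also see that $\bar\mu^{-1/2}Me_0$ satisfies the
hypotheses of (c).

{\it Stability.} Let $\psi$ be as in (c), and put $f=\psi^3/\|\psi\|_4^3$. The
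vectors $M^{-1/2}\psi$ and $\kappa(M)^{-1/2}M^{1/2}Pf$ have norms at most
$1+o(1)$, and their scalar product tends to one. Hence
\begin{equation}\label{psif}
\la f,MPf\ra\sim\kappa(M),\qquad \|\psi-\kappa(M)^{-1/2}MPf\|\to0 .
\end{equation}
Translate and truncate $f$ as above. Then (\ref{transfer}) is an asymptotic
equality, and therefore so is (\ref{restr}) for some $\rho=R(1+o(1))$. Let $F$
be $f(\cdot/\rho)$, normalized in $L^{4/3}(\RR^3)$. The normalized restrictions
$u$ of $\tilde F$ to $S^2$ form an extremizing sequence, because the scalar
product of $F$ with $\int e^{iy\cdot\omega}u(\omega)d\sigma$ tends to $2\pi$.
After translations of $F$ and along a subsequence, the latter functions converge
in $L^4$ to a multiple of $\sin|y|/|y|$. By uniform convexity of $L^{4/3}$, $F$
converges to a normalized multiple of $(\sin|y|/|y|)^3$. The multiple is real,
since $F$ is.

Dilations act continuously on $L^{4/3}$, so we may replace $\rho$ by $R$. Thus,
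up to a sign, a translation and an error $o(1)$ in $L^{4/3}(\TT)$, the function
$f$ does not depend on $\psi$. The map $f\mapsto\kappa(M)^{-1/2}MPf$ is
uniformly bounded from $L^{4/3}$ to $L^2$. By (\ref{psif}), any two sequences
satisfying the hypotheses of (c) agree up to sign, translation and $o(1)$.
\end{pf}

\subsection{There Are Few Ways to Focus a Wave}

We call {\it focused waves} the elements of
\[
\cK=\{\kappa^{-1/2}Pf:\ \|f\|_{4/3}\le1\}.
\]
This is a symmetric convex subset of the unit ball of $\cE$. By duality and
H\"older's inequality, for $\psi\in\cE$,
\begin{equation}\label{Kprop}
\|\psi\|_4=\kappa^{1/2}\max_{\phi\in\cK}\la\phi,\psi\ra,\qquad
T_v\psi\in\ell^{-1/2}\|v\|\,\|\psi\|\,\cK .
\end{equation}

\begin{lemma}\label{entropy}
For $R^{-1}\le\epsilon\le1$, the set $\cK$ has an $\epsilon$-net in $L^2$ with
at most $\exp(C\epsilon^{-8}\log^{10}R)$ elements.
\end{lemma}

\begin{pf}
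We slice the projection as in the proof of the Stein--Tomas theorem. Let
$\varphi\ge0$ be an even Schwartz function on $\RR$, with $\varphi\ge1$ on
$[-1,1]$ and $\tilde\varphi$ supported in $[-1,1]$. For $b=2^jw\le2R$, $j\ge0$,
consider the multiplier
\[
P_b(p)=\frac wb\Big[\varphi\Big(\frac{|p|-R}b\Big)+\varphi\Big(\frac{|p|+R}b\Big)\Big].
\]
By Poisson summation, its convolution kernel at distance $t$ from the origin is
\[
-\frac{4\pi w}{t}\,\frac{d}{dt}\big[\cos(Rt)\,\tilde\varphi(bt)\big],
\]
which vanishes for $t\ge1/b$. Write $P_w=\sum_b\Gamma_b$, where
$\Gamma_b=P_b-P_{2b}$, except that $\Gamma_b=P_b$ for the last value
$b\in(R,2R]$. The function $\tilde\varphi(bt)-\tilde\varphi(2bt)$ is
$O(b^2t^2)$, and its derivative is $O(b^2t)$. For the last slice the derivative
of the whole bracket is $O(R^2t)$. So $\Gamma_b$ has norm at most $A_b=Cw/b$ on
$L^2$, and its kernel is bounded by $B_b=CwRb$. By Lemma \ref{best}(a),
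$A_bB_b\le C\kappa^2$. There are $O(\log R)$ slices, and $P\le P_w$.

Put $\gamma=\epsilon^4\log^{-3}R$. The set $\{\Gamma_bf:\|f\|_1\le1\}$ is
covered by $\exp(C\gamma^{-2}\log^2R)$ balls of radius $\gamma B_b$ in
$L^\infty$. This is Maurey's sampling argument (see [C]). Indeed $\Gamma_bf$ is
the expectation of a random function which is either zero or a signed translate
of the kernel. The kernel is $R^C$-Lipschitz, so all positions can be rounded to
a grid of $R^{C'}$ points. By Hoeffding's inequality and a union bound over the
grid, some average of $C\gamma^{-2}\log R$ samples is uniformly within
$\gamma B_b$ of $\Gamma_bf$. Counting these averages gives the covering.

Now let $\|f\|_{4/3}\le1$ and $f^\tau=f1_{|f|>\tau}$. Then
$\|f^\tau\|_1\le\tau^{-1/3}$ and $\|f-f^\tau\|\le\tau^{1/3}$. For each $b$ and
each dyadic $y\in[R^{-3},R^3]$, define $\tau$ by $y=2\gamma B_b\tau^{-1/3}$, and
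record a ball of the covering which contains $\tau^{1/3}\Gamma_bf^\tau$. These
records divide the unit ball of $L^{4/3}$ into at most
$\exp(C\gamma^{-2}\log^4R)$ classes.

Let $F=f_1-f_2$ with $f_1,f_2$ in the same class. Then
$\|\Gamma_b(f_1^\tau-f_2^\tau)\|_\infty\le y$. By Chebyshev's inequality, the
set where $|\Gamma_bF|>2y$ has measure at most
\[
(2A_b\tau^{1/3})^2y^{-2}\le C\gamma^2\kappa^4y^{-4}.
\]
Since $\|\Gamma_bF\|_\infty\le2B_b\le R^3$, summation over $y$ gives
$\|\Gamma_bF\|_4^4\le C\gamma^2\kappa^4\log R+CR^{-12}$. Hence, for large $R$,
\[
\|PF\|^2\le\la F,P_wF\ra\le2\sum_b\|\Gamma_bF\|_4\le\epsilon^2\kappa .
\]
One representative from each class provides the net.
\end{pf}

\subsection{Typical Potentials}

In this subsection and in Section \ref{away} we assume that either
$w\to\infty$, or $D=0$ and $d=0$. Put
\[
G(z)=(z-D-H)^{-1},\qquad M(z)=(z-g(z)-d(t_p))^{-1}.
\]
The multiplier $M(z)$ is analytic and locally bounded for $\Re z>E_+$, because
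$\Re g(z)\le g(\Re z)$ there. By Lemma \ref{best}(b), or trivially if $d=0$,
\begin{equation}\label{kM}
\kappa(M(E))\sim g(E)\,\kappa\qquad\hbox{locally uniformly in }E>E_+ .
\end{equation}
Let $\cL$ consist of $\cK$ and of all translates of those unit vectors of $\cE$
whose Fourier coefficients are polynomials in $p/|p|$ of degree at most
$\log R$.

\begin{lemma}\label{typical}
There are events $\Omega$, with $\Prob(\Omega)\to1$, on which uniformly
$E_1(D+H)\to E_+$ and
\[
\sup_{\phi,\phi'\in\cL}|\la\phi,(G(z)-M(z))\phi'\ra|\to0
\]
locally uniformly in $\Re z>E_+$. The same holds for the derivative in $z$.
\end{lemma}

\begin{pf}
First fix $z$ with $\Im z>0$. By (\ref{ell}), matrix elements of $G(z)$ between
unit vectors are $C\ell^{-1/2}$-Lipschitz functions of $V$. By translation
invariance, $\EE G$ is a Fourier multiplier, and $u(x)=\la e_x,Ge_x\ra$ has mean
$g_R=N^{-1}\EE\tr G$. Thus $\EE\|u-g_R\|^2\le C/\ell$. Gaussian integration by
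parts gives
\[
(z-D)\,\EE G=1+\EE[PuPG].
\]
Take a diagonal entry in the basis of plane waves. As plane waves have modulus
one, replacing $u$ by $g_R$ changes this entry by at most
$\EE[\|u-g_R\|\,\|G\|]$. Hence
$\|\EE G-(z-g_R-D)^{-1}\|\le C\ell^{-1/2}$. Taking the trace shows that every
limit point of $g_R$ solves (\ref{rainbow}). So $\|\EE G-M(z)\|\to0$.

By Lemma \ref{entropy}, for fixed $\epsilon$ the set $\cL$ has an
$\epsilon$-net of size $\exp(O(\log^{10}R))=e^{o(\ell)}$. Concentration and a
union bound prove the stated convergence at the point $z$, in probability. The
normalized trace of $G$ also concentrates. So the eigenvalue distribution
converges to $\nu$, and $E_1(D+H)\ge E_+-o(1)$ with probability tending to one.

For the opposite bound we use [BBH, Theorem 2.1 and Lemma 2.4]. Let $X$ be a
centered self-adjoint Gaussian matrix of size $N$, let $\sigma^2=\|\EE X^2\|$,
and let $v^2$ be the norm of the covariance matrix of its entries. Then for
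every deterministic $Z>0$, with probability at least $1-1/N$,
\[
E_1(D+X)\le E_1(Z^{-1}+D+\EE[XZX])+C(v\sigma)^{1/2}(\log N)^{3/4}.
\]
Let $X$ be the part of $H$ due to the modes $|k|>R\sqrt r$. Then $\sigma\le1$,
and $v^2\le\max_{|k|>R\sqrt r}n(k)/N\le C\sqrt r$. By (\ref{cap}) and
(\ref{nck}), $\EE\|H-X\|\le C\sqrt{r\log N}$. Take $Z=(u_+-D)^{-1}$, where $u_+$
is the minimizer in (\ref{edge}). Since $\EE[XZX]\le\EE[HZH]=N^{-1}\tr Z$, we
get $E_1(D+H)\le E_++o(1)$ with probability tending to one.

A diagonal argument gives events $\Omega$ on which $E_1(D+H)\to E_+$, and on
which the convergence holds at each rational $z$ with $\Im z>0$. On $\Omega$ the
functions $\la\phi,(G(z)-M(z))\phi'\ra$ are eventually analytic and uniformly
bounded near each compact subset of $\{\Re z>E_+\}$. Vitali's theorem concludes.
\end{pf}

\section{Size of the Operator $H$ Away from the Edge}\label{away}

\subsection{The Rate}

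Theorem \ref{thII} follows from the next lemma, Lemma \ref{typical}, and
$\ell\sim2/r$.

\begin{lemma}\label{rate}
Suppose that $w\to\infty$ or $D=0$. For fixed $E>E_+$,
\[
-\log\Prob\{E_1(D+H)\ge E\}\sim\frac{\ell}{2g(E)^2}.
\]
\end{lemma}

\begin{pf}
Consider a potential $V_0+v$ with $V_0\in\Omega$ and $\|v\|\le C\sqrt\ell$. Let
$G$ be the resolvent for $V_0$, and let $T=T_v$. By (\ref{Kprop}), the symmetric
operator $T$ maps the unit ball into $C\cK$. So Lemma \ref{typical} gives
\begin{equation}\label{TGT}
\|T(G(z)-M(z))T\|\to0,
\end{equation}
uniformly in $V_0$ and $v$, and locally uniformly in $\Re z>E_+$. The uniformity
in $v$ matters, because $v$ will depend on $V_0$.

{\it Upper bound on the probability.} Suppose that the top eigenvalue $E_1$ for
$V_0+v$ is at least $E$. It is bounded above, by (\ref{ell}). Let $\psi$ be a
unit eigenvector and $y=T\psi$. Then $\psi=G(E_1)y$, so $\|y\|\ge c$. By
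(\ref{TGT}), $y=TM(E_1)y+o(1)$. Put
$\varphi=M(E_1)y/\la y,M(E_1)y\ra^{1/2}$, so that
$\la\varphi,M(E_1)^{-1}\varphi\ra=1$. Using (\ref{kM}),
\begin{equation}\label{chain}
1+o(1)=\la\varphi,T\varphi\ra=\frac{\la v,\varphi^2\ra}{\sqrt N}
\le\frac{\|v\|\,\|\varphi\|_4^2}{\sqrt N}
\le\frac{\|v\|\,\kappa(M(E_1))}{\sqrt N}
=(1+o(1))\frac{g(E_1)\|v\|}{\sqrt\ell}.
\end{equation}
As $g$ is decreasing, the event $E_1\ge E$ lies at distance at least
$(1-o(1))\sqrt\ell/g(E)$ from $\Omega$. Now apply (\ref{iso}).

{\it Lower bound.} Let $M=M(E)$, and let $\varphi$ be a maximizer for
$\kappa(M)$. It satisfies the Euler--Lagrange equation
$P\varphi^3=\kappa(M)^2M^{-1}\varphi$. Take
$v=(1+\epsilon)\sqrt N\varphi^2/\kappa(M)^2$, whose norm is asymptotic to
$(1+\epsilon)\sqrt\ell/g(E)$. The vector
$y=T\varphi=(1+\epsilon)M^{-1}\varphi$ satisfies $TMy=(1+\epsilon)y$. For
$V_0\in\Omega$, (\ref{TGT}) gives $TG(E)y=(1+\epsilon)y+o(1)$ and
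$\la y,G(E)y\ra\ge c$. Hence $G(E)^{1/2}TG(E)^{1/2}$ has an eigenvalue larger
than one, which means that $E_1>E$ for $V_0+v$. Finally
\[
\Prob(\Omega+v)=e^{-\|v\|^2/2}\,\EE[1_\Omega e^{-\la V,v\ra}]
\ge\tfrac14e^{-\|v\|^2/2},
\]
and $\epsilon>0$ is arbitrary.
\end{pf}

\subsection{The Preferred Eigenvectors}

We prove Theorem \ref{thIII}. Write $g=g(E)$ and $M=M(E)$. By Lemma \ref{rate}
and (\ref{iso}), with conditional probability tending to one we have $V=V_0+v$,
where $V_0\in\Omega$ and $\|v\|\le(1+o(1))\sqrt\ell/g$. We keep the notations of
the last proof. By (\ref{chain}), $E_1\to E$ and $\|v\|\sim\sqrt\ell/g$, and
both inequalities in (\ref{chain}) are asymptotic equalities.

From the second one and Lemma \ref{best}(c) we get
$\varphi=g^{-1/2}Me_x+o(1)$, after a choice of sign. So $y=\|y\|e_x+o(1)$. By
Lemma \ref{typical},
\[
1=\|\psi\|^2=-\la y,G'(E_1)y\ra=\|y\|^2|g'(E)|+o(1).
\]
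By (\ref{Kprop}) and Lemma \ref{typical},
$\|\psi-M(E_1)y\|_4=o(\kappa^{1/2})$. Lemma \ref{best}(b) then gives
$\|\psi-\alpha e_x\|_4=o(\kappa^{1/2})$. Bernstein's inequality
$\|u\|_\infty\le CR^{3/4}\|u\|_4$ holds on $\cE$, and
$R^{3/4}\kappa^{1/2}\asymp\sqrt N$. This proves (a).

The first inequality in (\ref{chain}) is the Cauchy--Schwarz inequality. Its
saturation, with Lemma \ref{best}(b), gives $v/\|v\|=e_x^2/\kappa+o(1)$ in
$L^2$. By (\ref{ell}),
\[
\|T-g^{-1}U_x\|\to0,\qquad U_x=\kappa^{-2}Pe_x^2P,\qquad
U_0(p,q)=\frac{n(p-q)}{N\kappa^2}.
\]
The diagonal entries of $U_0$ tend to zero. By (\ref{nk}),
$NU_0(p,q)\le(1+o(1))R/|p-q|$, with asymptotic equality for
$w\le|p-q|\le2R$. By (\ref{cap}), the entries with $0<|p-q|\le\eta R$ contribute
$O(\eta)$ to each row sum. Choose a polynomial $k$ with
\[
\tfrac12\int_{-1}^1|k(t)-(2-2t)^{-1/2}|\,dt\le\epsilon .
\]
By equidistribution and the Schur test, $U_0$ is within $\epsilon+o(1)$ in norm
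of the matrix with entries $N^{-1}k(p\cdot q/|p||q|)$.

Let $Y_{lj}$, $1\le j\le2l+1$, be real spherical harmonics, orthonormal for the
normalized measure on $S^2$. By the Funk--Hecke formula,
$k(\omega\cdot\omega')=\sum_{l,j}c_lY_{lj}(\omega)Y_{lj}(\omega')$, a finite
sum. The corresponding coefficients of the Coulomb kernel
$|\omega-\omega'|^{-1}$ are $1/(2l+1)$, so $|c_l-1/(2l+1)|\le\epsilon$ for all
$l$. Let $y_{lj}\in\cE$ have Fourier coefficients
$N^{-1/2}i^lY_{lj}(p/|p|)e^{-ip\cdot x}$. We have shown that
\[
\Big\|U_x-\sum_{l,j}c_l\,y_{lj}\la y_{lj},\cdot\ra\Big\|\le\epsilon+o(1).
\]
By Lemma \ref{typical} and equidistribution,
$\la y_{lj},G(E')y_{l'j'}\ra\to g(E')\delta_{ll'}\delta_{jj'}$. Letting
$\epsilon\to0$, we find that the leading eigenvalues of
$G(E')^{1/2}TG(E')^{1/2}$ converge to
\[
\frac{g(E')}{(2l+1)\,g(E)},\qquad\hbox{with multiplicity }2l+1,\quad l=0,1,2,\dots
\]
The number of these eigenvalues above one equals the number of eigenvalues of
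$D+H$ above $E'$, by the Birman--Schwinger principle. Since
$1+3+\dots+(2n-1)=n^2$, this proves (b). \hfill$\blacksquare$

\section{Size of the Operator $H$ Near the Edge}

From now on $D=0$ and $w=R^{o(1)}$. We write $X\prec Y$ for
$X\le(w\log R)^CY$. Up to such factors, $N$ is $R^2$, and $\ell$ and $\kappa^2$
are $R$. We separate the zero mode,
\[
H=H^\circ+N^{-1/2}\hat V(0),
\]
where the two terms are independent and $\tr H^\circ=0$. The scales used below
are
\[
\delta=R^{-0.52},\qquad K=R^{0.27},\qquad s=R^{1.14},\qquad\epsilon=R^{-0.08}.
\]
The key bound is the following.

\begin{theorem}\label{thIV}
Assume (\ref{standing}) and $w=R^{o(1)}$. Then
\[
\Prob\{E_1(H^\circ)\ge2+\delta\}\le\exp\big(-(\tfrac12-o(1))\ell\big).
\]
\end{theorem}

Let $\Sp$ be the sphere of radius $\sqrt N$ in $\cE$, with uniform probability
measure $d\psi$, and put $h(\psi)=\la\psi,H^\circ\psi\ra/N$. We estimate
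$\int e^{\beta Nh/2}d\psi$ from below, and from above in a neighborhood of the
typical vectors. These estimates show that the boundary of the neighborhood has
very little weight. An eigenvalue above $2+\delta$ would force much more weight
through that boundary.

We shall use twice that, for a symmetric matrix $A<1$,
\begin{equation}\label{sph}
\int_\Sp e^{\la\psi,A\psi\ra/2}d\psi\le
\int_\Sp\big(1-\la\psi,A\psi\ra/N\big)^{-N/2}d\psi=\det(1-A)^{-1/2}.
\end{equation}
The equality is a Gaussian integral in polar coordinates.

\subsection{The Twisted Vertex and the Typical Vectors}

Take an $\epsilon$-net of $\cK$ from Lemma \ref{entropy}. Let $\cW$ be the
family of subspaces spanned by at most $\epsilon^{-2}$ of its elements, and let
$\Pi_W$ be the orthogonal projection on $W\in\cW$. Then $\dim W\le R^{0.16}$ and
$\log\#\cW\prec R^{0.8}$. For every $u\in\cE$ there is $W\in\cW$ with
\begin{equation}\label{greedy}
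\|u-\Pi_Wu\|_4\le2\epsilon\kappa^{1/2}\|u\| .
\end{equation}
To find it, start from $W=0$, and add an element $\phi$ of the net as long as
one can be found with $|\la\phi,u-\Pi_Wu\ra|>\epsilon\|u\|$. Each step increases
$\|\Pi_Wu\|^2$ by more than $\epsilon^2\|u\|^2$. When the process stops,
(\ref{Kprop}) gives (\ref{greedy}).

Let $Q$, $Q^\circ$ and $Q_2^\circ$ project on the frequencies $|k|\le K$,
$0<|k|\le K$ and $0<|k|\le2K$ respectively. Each has norm at most $CK^{3/2}$
from $L^1$ to $L^2$, and from $L^2$ to $L^\infty$. Following [MPR], we isolate
the twisted part of the quartic vertex, in which no two momenta nearly cancel:
\[
\cT(a,b,c,d)=\frac1N\Big[\int abcd-\la Q(ab),cd\ra-\la Q(ac),bd\ra-\la Q(ad),bc\ra\Big].
\]
This form is symmetric in its four arguments. The matrix $H_>=T_{(1-Q)V}$ has
covariance
\begin{equation}\label{cov}
\EE\,\la a,H_>b\ra\la c,H_>d\ra=\cT(a,b,c,d)
+\frac1N\big[\la Q(ac),bd\ra+\la Q(ad),bc\ra\big].
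\end{equation}
Define two symmetric matrices on $\cE$ by
\[
\la a,Y(\psi)b\ra=\cT(\psi,\psi,a,b),\qquad
J(\psi)=N^{-1}P(\psi^2-\|\psi\|^2)P .
\]
Note that $\tr J(\psi)=0$.

\begin{lemma}\label{vectors}
There is a closed set $\cA\subset\Sp$ of measure at least $1/2$ such that every
$\psi\in\cA$ satisfies
\begin{gather}
\|Y(\psi)\|\prec R^{-0.27},\qquad\|Y(\psi)\psi\|\prec R^{1/2},\qquad
|\la\psi,Y(\psi)\psi\ra|\prec R,\label{A1}\\
\|Q_2^\circ\psi^2\|\prec R^{1.27},\qquad\tr J(\psi)^2\prec R,\qquad
\max_{W\in\cW}\|\Pi_W\psi\|^2\le R^{0.9},\label{A2}\\
-1\le J(\psi)\le2+R^{-0.265},\qquad
\|\psi u\|\le2\sqrt N\|u\|\quad(u\in\cE).\label{A3}
\end{gather}
\end{lemma}

\begin{pf}
The quantities in (\ref{A1}) and (\ref{A2}) are homogeneous. By Markov's
inequality it suffices to bound them in mean, or with high probability, for a
standard Gaussian vector $\xi$ in $\cE$.

In the basis of plane waves, $\cT$ is supported on $p_1+p_2+p_3+p_4=0$, with
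entries
\[
N^{-1}\big(1-1_{|p_1+p_2|\le K}-1_{|p_1+p_3|\le K}-1_{|p_1+p_4|\le K}\big).
\]
We read off four bounds from (\ref{cap}) and (\ref{nk}).

(i) Its squared Hilbert--Schmidt norm is at most
$4N^{-2}\sum n(k)^2=4\|e_0\|_4^4\prec R$.

(ii) As a map of $\cE^{\otimes2}$ to itself, it splits into blocks indexed by
$k=p_1+p_2$. A block with $|k|>K$ has size $n(k)\le CNw/K$. A block with
$|k|\le K$ has at most $CK^2w$ nonzero entries in each row and column. So the
norm is $\prec R^{-0.27}$.

(iii) As a map from $\cE$ to $\cE^{\otimes3}$, its columns have disjoint
supports. So its squared norm is at most
$4N^{-2}\max_{p\in S}\sum_{q\in S}n(p+q)\prec R^{-1}$.

(iv) Its partial trace $\bar Y=\EE Y(\xi)$ is the multiplier
$-2N^{-1}\#\{q\in S:|p+q|\le K\}$, of norm at most $CK^2/R^2$.

By Wick's formula, (i) and (iv),
\begin{align*}
\EE\|Y(\xi)\xi\|^2&=6\|\cT\|_{HS}^2+9\tr\bar Y^2\prec R,\\
\EE\la\xi,Y(\xi)\xi\ra^2&=24\|\cT\|_{HS}^2+72\tr\bar Y^2+9(\tr\bar Y)^2\prec R^{1.08}.
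\end{align*}
If $\xi'$ is an independent copy of $\xi$, then $Y(\xi)-Y(\xi')$ has the law of
$2\cT(\xi,\xi',\cdot,\cdot)$. Apply (\ref{nck}) first in $\xi'$ and then in
$\xi$, as in [HP]. This bounds $\EE\|Y(\xi)-\bar Y\|$ by $C\log N$ times the
larger of the norms (ii) and (iii). Thus (\ref{A1}) holds.

For $k\ne0$ one has $\EE|\widehat{\xi^2}(k)|^2=2n(k)$. Hence
$\EE\|Q_2^\circ\xi^2\|^2\prec R^2K^2$ and
$\EE\tr J(\xi)^2\le2N^{-2}\sum n(k)^2\prec R$. For each $W$, the probability
that $\|\Pi_W\xi\|^2>R^{0.9}/2$ is at most $\exp(-cR^{0.9})$. A union bound
completes (\ref{A2}).

Finally, the definition of $\cT$ gives, for $\psi\in\Sp$,
\begin{equation}\label{Jform}
\frac{\|\psi u\|^2}N-\|u\|^2=\la u,J(\psi)u\ra
=\la u,Y(\psi)u\ra+\frac1N\la Q^\circ\psi^2,u^2\ra+\frac2N\|Q(\psi u)\|^2 .
\end{equation}
By (\ref{A2}), the sup norms of $Q^\circ\psi^2$ and $Q_2^\circ\psi^2$ are
$\prec NR^{-0.325}$. The map $u\mapsto Q(\psi u)$ has squared norm at most that
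of the operator $Q\psi^2Q$, in which $\psi^2$ may be replaced by the function
$N+Q_2^\circ\psi^2$. Together with (\ref{A1}), this proves (\ref{A3}).
\end{pf}

\subsection{Two Bounds on the Spherical Integral}

Put $\beta_0=1/\theta(2+\delta)$, so that $1-\beta_0\asymp R^{-0.26}$.

\begin{lemma}\label{lower}
For each $\beta\in[0,\beta_0]$, with probability at least $1-\exp(-R^{1.005})$,
\[
\int_\Sp e^{\beta Nh/2}d\psi\ge\exp\big(N\beta^2/4-R^{1.135}\big).
\]
\end{lemma}

\begin{pf}
Write $\beta Nh(\psi)/2=\la V,a_\psi\ra$ with
$a_\psi=\beta(\psi^2-N)/(2\sqrt N)$. Then
$\la a_\psi,a_{\psi'}\ra=\frac14\beta^2\la\psi',J(\psi)\psi'\ra$. For
$\psi\in\cA$, (\ref{Jform}) with $u=\psi$ gives
$\|a_\psi\|^2/2\ge N\beta^2/4-R^{1.1}$. Let $d\pi$ be the uniform probability
measure on $\cA$, and let
\[
Z=\int\exp\big(\la V,a_\psi\ra-\|a_\psi\|^2/2\big)d\pi(\psi),\qquad\EE Z=1 .
\]
It is enough to show that $\log Z\ge-R^{1.134}$ with the stated probability.

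Put $\gamma=1-\beta_0$. The square of the gradient of $\log Z$ is the average of
$\la a_\psi,a_{\psi'}\ra$ over two independent samples of the Gibbs measure
associated with $Z$. By Jensen's inequality and Gaussian integration,
\[
\EE\big[Z^2e^{\gamma\|\nabla\log Z\|^2}\big]\le
\iint e^{(1+\gamma)\la a_\psi,a_{\psi'}\ra}d\pi(\psi)d\pi(\psi').
\]
Apply (\ref{sph}) in $\psi'$, with $A=(1+\gamma)\beta^2J(\psi)/2$. By
(\ref{A3}), $-1\le A\le1-\gamma/2$. Since $\tr A=0$, we get
$-\log\det(1-A)\le C\log R\,\tr A^2\prec R$. The expectation above is therefore
at most $e^B$, with $1\le B\prec R$.

The Paley--Zygmund inequality gives $\Prob\{Z\ge1/2\}\ge e^{-B}/4$. By Markov's
inequality, the part of this event where $\gamma\|\nabla\log Z\|^2>6B$ has
probability at most $4e^{-5B}$. So there is an event $\Omega'$, of probability
at least $e^{-B}/8$, on which $Z\ge1/2$ and $\|\nabla\log Z\|\prec R^{0.63}$.
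Since $\log Z$ is a convex function of $V$,
\[
\log Z\ge-1-R^{0.63+o(1)}\dist(V,\Omega').
\]
By (\ref{iso}), this distance exceeds $R^{0.503}$ with probability at most
$\exp(-R^{1.005})$.
\end{pf}

For the upper bound we must exclude the potentials which bind a focused wave.
Fix $0<\vartheta<1$. The {\it small field} event $\cG$ is defined by
\[
\la\phi,H_>\phi\ra\le\vartheta\|\phi\|^2\quad(\phi\in W,\ W\in\cW),\qquad
\|Q^\circ V\|\le R^{0.505},\qquad\|H^\circ\|\le\log R .
\]
The compression of $H_>$ to $W$ has mean Hilbert--Schmidt norm at most
$\ell^{-1/2}\dim W=o(1)$. Its top eigenvalue is $\ell^{-1/2}$-Lipschitz in $V$,
and $\log\#\cW=o(\ell)$. The other two conditions fail with probability smaller
than $e^{-C\ell}$ for every $C$, by concentration, the bound
$\EE\|Q^\circ V\|^2\le CK^3$, and (\ref{nck}). Hence
\begin{equation}\label{smallfield}
\Prob(\cG^c)\le\exp\big(-(\vartheta^2/2-o(1))\ell\big).
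\end{equation}
Let $\Delta(\psi)$ be the distance from $\psi$ to $\cA$.

\begin{lemma}\label{upper}
For $0\le b\le1$ and $0\le t\le\sqrt s$,
\[
\EE\Big[1_\cG\int_{t\le\Delta\le\sqrt s}e^{bNh/2}d\psi\Big]
\le\exp\big(Nb^2/4+R^{1.135}-ct^2/w\big).
\]
\end{lemma}

\begin{pf}
{\it Integration over the potential.} Fix $\psi=\psi_0+u\in\Sp$ with
$\psi_0\in\cA$ and $\|u\|^2\le s$. Choose $W$ as in (\ref{greedy}), and put
$\phi=\Pi_Wu$ and $u_\pm=u\pm\phi$. If $a,a'$ are any of the vectors
$u,\phi,u_\pm$, then (\ref{A3}), (\ref{greedy}) and the bound on $Q$ give
\begin{equation}\label{sizes}
\|\psi_0a\|\prec R^{1.57},\qquad
\|u_-u_+\|\le4\epsilon\kappa s\prec R^{1.56},\qquad
\|Q(aa')\|\le CK^{3/2}s\prec R^{1.545}.
\end{equation}
In particular $y=Q^\circ\psi^2/N$ satisfies $\|y\|\prec R^{-0.43}$. Also
$\|\phi\|^2\le\|\Pi_W\psi\|^2+2R^{1.02}$, by (\ref{A2}). Let
$X=\la\psi,H_>\psi\ra-\la\phi,H_>\phi\ra$. On $\cG$,
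\[
Nh(\psi)=\sqrt N\la Q^\circ V,y\ra+\la\phi,H_>\phi\ra+X
\le R^{1.1}+\vartheta\|\Pi_W\psi\|^2+X .
\]
The variable $X$ is a centered Gaussian. View $\cT$ as a bilinear form on
symmetric tensors, and denote the symmetric product by $\odot$. By (\ref{cov}),
\begin{gather*}
\Var X=\cT(\Psi,\Psi)+\frac2N\big[\|Q\psi^2\|^2-2\|Q(\psi\phi)\|^2+\|Q\phi^2\|^2\big],\\
\Psi=\psi\odot\psi-\phi\odot\phi=\psi_0\odot\psi_0+2\psi_0\odot u+u_-\odot u_+ .
\end{gather*}
Expand $\cT(\Psi,\Psi)$. By (\ref{A1}), the terms with four, three and two
factors $\psi_0$ are $\prec R$, $R^{1.07}$ and $R^{0.87}$ respectively. For the
two remaining terms, the definition of $\cT$ and (\ref{sizes}) give
\[
|\cT(\psi_0,u,u_-,u_+)|\prec R^{1.13},\qquad
|\cT(u_-,u_+,u_-,u_+)|\prec R^{1.12}.
\]
Moreover $\|Q\psi^2\|^2=N^2(1+\|y\|^2)$ and $\|Q\phi^2\|^2/N\prec R^{1.09}$.
Therefore $\Var X\le2N+2N\|y\|^2+R^{1.131}$, and
\begin{equation}\label{annealed}
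\EE\big[1_\cG e^{bNh(\psi)/2}\big]\le\exp\big(Nb^2/4+R^{1.132}+\Phi_W(\psi)\big),
\qquad\Phi_W(\psi)=\frac N4\|y\|^2+\frac\vartheta2\|\Pi_W\psi\|^2 .
\end{equation}

{\it Integration over the sphere.} Let $\tau=1+c_1/w$, where $0<c_1\le c_0/2$ is
so small that $\tau\vartheta\le(1+\vartheta)/2$. We claim that for each
$W\in\cW$
\begin{equation}\label{claim}
\int_{\Delta\le\sqrt s}e^{\tau\Phi_W}d\psi\le e^R .
\end{equation}
The function $y$ lies in the ball of radius $R^{-0.42}$ of the range of
$Q^\circ$. This ball has an $N^{-1/2}$-net of size
$\exp(CK^3\log R)=\exp(R^{0.81+o(1)})$. If $y$ is within $N^{-1/2}$ of the net
point $y_0$, then
\[
\tau\Phi_W(\psi)\le1-\frac{\tau N}4\|y_0\|^2
+\frac12\la\psi,(A+\tau\vartheta\Pi_W)\psi\ra,\qquad A=\tau Py_0P .
\]
Here $\tr A=0$ and $\|A\|\le\tau\|y_0\|_\infty\le CR^{-0.015}$. By (\ref{gap}),
\[
\tr A^2=\tau^2\sum_kn(k)|\hat y_0(k)|^2\le\tau^2(1-c_0/w)N\|y_0\|^2 .
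\]
Since $w=R^{o(1)}$, it follows that
\[
-\tfrac12\log\det(1-A)\le\tfrac14(1+C\|A\|)\tr A^2\le\frac{\tau N}4\|y_0\|^2 .
\]
Furthermore $\det(1-A-\tau\vartheta\Pi_W)\ge c^{\dim W}\det(1-A)$. Now
(\ref{sph}) and a sum over the net prove (\ref{claim}).

By concentration on the sphere, the set $\{\Delta\ge t\}$ has measure at most
$2e^{-t^2/4}$. H\"older's inequality with exponent $\tau$ gives
\[
\int_{t\le\Delta\le\sqrt s}e^{\Phi_W}d\psi\le2\exp(R-ct^2/w).
\]
We sum this over $W\in\cW$ and combine it with (\ref{annealed}).
\end{pf}

\subsection{Proof of Theorem \ref{thIV}}

Call {\it grid points} the multiples of $1/N$ in $[0,1]$. Let $\cG'\subset\cG$
be the event on which the bound of Lemma \ref{lower} holds at all grid points
$\beta\le\beta_0$, and on which
\begin{equation}\label{quenched}
\int_{t\le\Delta\le\sqrt s}e^{bNh/2}d\psi\le\exp\big(Nb^2/4+2R^{1.135}-ct^2/w\big)
\end{equation}
for all grid points $b$ and for $t=0$ and $t=\sqrt s/2$. By the last two lemmas
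and Markov's inequality, $\cG'$ also satisfies (\ref{smallfield}). Since
$\vartheta<1$ is arbitrary, it suffices to show that $E_1(H^\circ)<2+\delta$ on
$\cG'$ for large $R$.

Suppose on the contrary that $E_1=E_1(H^\circ)\ge2+\delta$. For $E>E_1$ consider
the probability measure on $\Sp$
\[
d\mu_E=Z_E^{-1}(E-h(\psi))^{-N/2}d\psi .
\]
It is the law of the radial projection on $\Sp$ of $(E-H^\circ)^{-1/2}\zeta$,
with $\zeta$ uniform on $\Sp$. Put
\[
F=\max\{h,\ \Delta/\sqrt s\},\qquad \partial=\{\psi\in\Sp:\ 1-1/N\le F(\psi)\le1\}.
\]

{\it The layer $\partial$ is light for every $E>E_1$.} Let
$f(b)=-\frac12\log(E-b)-b^2/4$. Its maximum on $[0,1]$ is attained at
$\beta=1/\theta(E)\le\beta_0$. The function $-f'(b)$ increases with $E$. For
$E=2+\delta$ it equals $(\delta b-(1-b)^2)/(2(E-b))$. Integrating over
$[\beta_0,1]$, we get
\begin{equation}\label{barrier}
N\big(f(\beta)-f(1)\big)\ge cN\delta^{3/2}\ge cR^{1.22}.
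\end{equation}
By convexity, $-\log(E-h)\ge-\log(E-\beta)+\beta(h-\beta)$. Since
$|h|\le\log R$, rounding $\beta$ down to a grid point costs only a power of $R$.
Lemma \ref{lower} then gives
\[
Z_E\ge\exp\big(Nf(\beta)-2R^{1.135}\big).
\]
If $h(\psi)\le1$, let $b$ be the smallest grid point with $b\ge h(\psi)$. Then
\[
(E-h)^{-N/2}\le\exp\big(1+Nf(b)-Nb^2/4\big)\,e^{bNh/2}.
\]
On $\partial$ we have $h\le1$ and $\Delta\le\sqrt s$, and either
$\Delta\ge\sqrt s/2$ or $b\ge1-1/N$. In the first case we use (\ref{quenched})
with $t=\sqrt s/2$, and $f(b)\le f(\beta)$. In the second case we use
(\ref{quenched}) with $t=0$, the bound $Nf(b)\le Nf(1)+1$, and (\ref{barrier}).
Summing over $b$,
\begin{equation}\label{light}
\mu_E(\partial)\le CNe^{4R^{1.135}}\big(e^{-cs/w}+e^{-cR^{1.22}}\big)\le e^{-R}.
\end{equation}

{\it The layer $\partial$ is heavy for some $E>E_1$.} The function
$E\mapsto\mu_E\{F>1\}$ is continuous. As $E\to\infty$, $\mu_E$ tends to the
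uniform measure. This measure gives mass $o(1)$ to $\{F>1\}$, by concentration
and because $\int h^2d\psi\le2N^{-2}\tr(H^\circ)^2=o(1)$. For $E=E_1+N^{-2}$,
let $\zeta_1$ be the component of $\zeta$ along the top eigenvector. Then
\[
E-h=\frac{\|\zeta\|^2}{\la\zeta,(E-H^\circ)^{-1}\zeta\ra}\le\frac1{N\zeta_1^2},
\]
so that $h>1$ with probability $1-o(1)$. Hence there is $E\ge E_1+N^{-2}$ with
$\mu_E\{F>1\}=1/2$.

For this $E$ the condition number of $E-H^\circ$ is at most $1+2N^2\log R$. As
$F$ is $1$-Lipschitz in $\psi$, it is $N^2$-Lipschitz as a function of
$\zeta\in\Sp$. By L\'evy's isoperimetric inequality [L2], the
$N^{-3}$-neighborhood of the set of those $\zeta$ for which $F>1$ has measure at
least $1/2+cN^{-3}$. All the added points satisfy $1-1/N\le F\le1$. Thus
$\mu_E(\partial)\ge cN^{-3}$, which contradicts (\ref{light}).
\hfill$\blacksquare$

\subsection{End of the Proof of Theorem \ref{thI}}

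Let $\Phi$ be the standard Gaussian distribution function, and put
\[
\rho(x)=\Phi^{-1}\big(\Prob\{E_1(H^\circ)\le x\}\big).
\]
Since $E_1(H^\circ)$ is a convex function of $V$, Ehrhard's inequality [E] says
that $\rho$ is concave. It is finite, hence continuous, on $(0,\infty)$. Let
$m^\circ$ be the median of $E_1(H^\circ)$, so that $\rho(m^\circ)=0$. Theorem
\ref{thIV} gives $\rho(2+\delta)\ge(1-o(1))\sqrt\ell$. In particular
$m^\circ<2+\delta$.

We also have $m^\circ\ge2-\delta$. Otherwise concavity gives
$\rho(2-\delta/2)\ge\sqrt\ell/5$, and by symmetry
$\Prob\{\|H^\circ\|>2-\delta/2\}\le2e^{-\ell/50}$. Take
$j=\lfloor R^{0.6}\rfloor$. By (\ref{nck}) and concentration,
$\EE\|H^\circ\|^{4j}\le(\log R)^{4j}$. The Cauchy--Schwarz inequality then gives
\[
\EE\|H^\circ\|^{2j}\le(2-\delta/2)^{2j}+1 .
\]
On the other hand, in the basis of plane waves every Wick contraction in
$N^{-1}\EE\tr(H^\circ)^{2j}$ is nonnegative. Each planar one equals $(1-1/N)^j$,
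and the number of planar ones is the Catalan number. So
$\EE\|H^\circ\|^{2j}\ge c\,4^jj^{-3/2}$. This is a contradiction, because
$j\delta\gg\log j$.

Thus $|m^\circ-2|\le\delta$. Using concavity on both sides of $m^\circ$, we
obtain, uniformly in $t>0$,
\begin{equation}\label{super}
\Prob\{|E_1(H^\circ)-m^\circ|\ge t\}\le
2\exp\Big(-(\tfrac12-o(1))\,\ell\,\min\{1,t^2/4\delta^2\}\Big).
\end{equation}
Now $\ell/\delta^2=R^{2.04-o(1)}\gg N$. So
$\sqrt N(E_1(H^\circ)-m^\circ)\to0$ in probability. Since
\[
E_1(H)=E_1(H^\circ)+N^{-1/2}\hat V(0),
\]
we get $m=m^\circ+o(N^{-1/2})$, and (a) follows.

For (b) we may replace $m$ by $m^\circ$. Passing to a subsequence, we may assume
that $E$ has a limit in $[2,\infty]$.

If the limit is in $(2,\infty)$, then (\ref{main}) follows from Lemma
\ref{rate}, by monotonicity in $E$ and continuity of $\theta$.

If $E\to\infty$, then $\theta(E)\sim E$. Concentration bounds the probability
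above by $\exp(-\ell(E-m)^2/2)$. For the lower bound take a maximizer $\psi$ in
(\ref{ell}). Then $E_1(H)\ge\la\psi,H\psi\ra$, which is a Gaussian variable of
variance $1/\ell$.

If $E\to2$, put $t=E-m^\circ$. The probability is at least
$\frac12\Prob\{\hat V(0)\ge\sqrt Nt\}$. By Lemma \ref{rate} at a fixed energy
arbitrarily close to $2$, it is also at least $\exp(-(\frac12+o(1))\ell)$. For
each fixed $\eta\in(0,1)$ it is at most
\[
\Prob\{\hat V(0)\ge(1-\eta)\sqrt Nt\}+\Prob\{E_1(H^\circ)\ge m^\circ+\eta t\}.
\]
By (\ref{super}) and $\ell/\delta^2\gg N$, the last term is at most
$2\exp(-(\frac12-o(1))\min\{\ell,Nt^2\})$. Letting $\eta\to0$ proves
(\ref{main}). Part (c) was proved in Lemma \ref{best}. \hfill$\blacksquare$

\bigskip
\noindent{\bf References}
\medskip

{\small\parindent0pt\parskip3pt

[A1] F. Augeri, Large deviations principle for the largest eigenvalue of Wigner
matrices without Gaussian tails, Electron. J. Probab. 21, no. 32 (2016).

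[A2] F. Augeri, On heavy-tail phenomena in some large-deviations problems,
Comm. Pure Appl. Math. 73, 1599 (2020).

[BBH] A. Bandeira, M. Boedihardjo and R. van Handel, Matrix concentration
inequalities and free probability, Invent. Math. 234, 419 (2023),
arXiv:2108.06312.

[BBP] J. Baik, G. Ben Arous and S. P\'ech\'e, Phase transition of the largest
eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33, 1643
(2005).

[BDG] G. Ben Arous, A. Dembo and A. Guionnet, Aging of spherical spin glasses,
Probab. Theory Related Fields 120, 1 (2001).

[BDH] A. Black, R. Drogin and F. Hern\'andez, Self-consistent equations and
quantum diffusion for the Anderson model, arXiv:2506.06468.

[Bi] P. Biane, On the free convolution with a semi-circular distribution,
Indiana Univ. Math. J. 46, 705 (1997).

[Bo] J. Bourgain, On random Schr\"odinger operators on $\ZZ^2$, Discrete Contin.
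Dyn. Syst. 8, 1 (2002).

[C] B. Carl, Inequalities of Bernstein--Jackson type and the degree of
compactness of operators in Banach spaces, Ann. Inst. Fourier 35, 79 (1985).

[CS] M. Christ and S. Shao, On the extremizers of an adjoint Fourier restriction
inequality, Adv. Math. 230, 957 (2012).

[DGH] R. Ducatez, A. Guionnet and J. Husson, Large deviation principle for the
largest eigenvalue of random matrices with a variance profile, arXiv:2403.05413.

[E] A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53, 281
(1983).

[F] D. Foschi, Global maximizers for the sphere adjoint Fourier restriction
inequality, J. Funct. Anal. 268, 690 (2015).

[GH] A. Guionnet and J. Husson, Large deviations for the largest eigenvalue of
Rademacher matrices, Ann. Probab. 48, 1436 (2020).

[GHR] A. Guionnet, J. Husson and J. Reker, Large deviations for the largest
eigenvalue of a polynomial in Gaussian matrices, arXiv:2610.25353.

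[GR] A. Galstyan and M. Raikh, Disorder-induced broadening of the density of
states for two-dimensional electrons with strong spin-orbit coupling, Phys. Rev.
B 58, 6736 (1998).

[HL] B. Halperin and M. Lax, Impurity-band tails in the high-density limit I,
Phys. Rev. 148, 722 (1966).

[HP] U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras,
Duke Math. J. 71, 889 (1993).

[L1] M. Ledoux, Isoperimetry and Gaussian analysis, in Lecture Notes in Math.
1648, Springer 1996.

[L2] M. Ledoux, {\it The Concentration of Measure Phenomenon}, Amer. Math. Soc.
2001.

[MPR] J. Magnen, G. Poirot and V. Rivasseau, The Anderson model as a matrix
model, arXiv:cond-mat/9611236.

[O] OpenAI, Absolutely continuous spectrum for weak-disorder Anderson models in
dimensions at least three, preprint (2026), github.com/openai/math.

[Pa] L. Pastur, On the spectrum of random matrices, Theoret. Math. Phys. 10, 67
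(1972).

[Po] G. Poirot, A single slice 2d Anderson model at weak disorder,
arXiv:cond-mat/9605140.

[PV] G. Paouris and P. Valettas, A Gaussian small deviation inequality for
convex functions, Ann. Probab. 46, 1441 (2018).

[SA] I. Smolyarenko and B. Altshuler, Statistics of rare events in disordered
conductors, Phys. Rev. B 55, 10451 (1997).

[So] C. Sogge, Concerning the $L^p$ norm of spectral clusters for second-order
elliptic operators on compact manifolds, J. Funct. Anal. 77, 123 (1988).

[SSW] W. Schlag, C. Shubin and T. Wolff, Frequency concentration and
localization lengths for the Anderson model at small disorders, J. Anal. Math.
88, 173 (2002).

[Ta] M. Talagrand, {\it Spin Glasses: A Challenge for Mathematicians}, Chapter
2, Springer 2003.

[Tr] J. Tropp, An introduction to matrix concentration inequalities, Found.
Trends Mach. Learn. 8, 1 (2015).

[U] Delocalization and bulk universality for finite-volume Anderson models at
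weak disorder, preprint, arXiv:2612.36895.

[ZL] J. Zittartz and J. Langer, Theory of bound states in a random potential,
Phys. Rev. 148, 741 (1966).

}

\end{document}
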